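# A Short Proof of the Jackson Type Inequalities for Multivariate Perturbed Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

In six theorems, G. A. Anastassiou bounded the error of the multivariate perturbed normalized neural network operators of Stancu, Kantorovich and quadrature type, for continuous and for $N$ times differentiable functions. This article proves all six at once. One algebraic identity locates the sample points of the three operators, and one comparison with a polynomial bounds the function at those points for every $N\ge 0$. No Taylor expansion or remainder estimate is needed. The resulting inequality contains the original ones, and the arguments of its moduli of continuity are smaller whenever the denominators of the nodes are perturbed. An example shows that it is sharp.

**2020 AMS Mathematics Subject Classification:** 41A17, 41A25, 41A30, 41A36.

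**Keywords and Phrases:** neural network operator, perturbed sampling, modulus of continuity, Jackson type inequality, polynomial majorant.

## 1 Introduction

A feed-forward network with one hidden layer computes a finite sum

$$\sum_j c_j\,\sigma(\langle a_j,x\rangle+b_j),\qquad x\in\mathbb R^d .$$

For a continuous sigmoid $\sigma$, such sums are dense among the continuous functions on a compact set, by the theorems of Cybenko [10] and Funahashi [12]. Cardaliaguet and Euvrard [9] constructed explicit approximating operators from a bell-shaped function and the samples $f(k/n)$. Anastassiou obtained error bounds for these operators in [2], [3], and for their normalized forms in [4].

In [5] he replaced the samples by three kinds of perturbed samples, which gave the operators $H_n^*$, $K_n^*$, $M_n^*$ recalled below. The main results there are Jackson type inequalities for continuous functions (Theorems 3, 5, 7) and for functions of class $C^N$ (Theorems 10, 14, 18). Fuzzy versions, asymptotic expansions and a variant with the Shilkret integral appear in [6], [7], [8].

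The only proof of these six theorems known to us is the one in [5]. For each operator it bounds the distance from the sample points to $x$ by a chain of triangle inequalities. For smooth functions it then differentiates $f$ repeatedly along a segment, inserts Taylor's formula into the operator, and estimates the polynomial terms and an $N$-fold integral remainder separately.

Here the three distance estimates, (16)–(30) of [5], are replaced by the single identity (6), which needs no bound on the size of $k$. The three Taylor arguments, (51)–(65), (70)–(86) and (91)–(106) of [5], are replaced by the one-line induction (13). It differentiates only once along the segment, and its base case is the theorem for continuous functions. We use no result of [5], and no theorem beyond the chain rule and the fundamental theorem of calculus.

The underlying ideas have earlier sources. That the operators average $f$ over points near $x$ is the starting point of [5] itself. Averaging a pointwise bound is the standard method for positive linear operators; see Shisha and Mond [14]. Common frameworks for point samples and Kantorovich means were given by Altomare, Cappelletti Montano, Leonessa and Raşa [1] and by Vinti and Zampogni [16]; see also He [13] for network operators. Integrating an inequality against a scalar majorant is the classical idea behind the mean value inequality [11, §8.5] and the textbook proof of Taylor's inequality. What we add is the common form of the nodes in Remark 2, and the application of that idea directly to the sums of absolute values of partial derivatives that occur in the theorem.

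## 2 Basics

Let $d\in\mathbb N$, $0<\alpha<1$ and $T_1,\dots,T_d>0$, and put $T^*=\max_jT_j$. The activation function $b:\mathbb R^d\to[0,\infty)$ vanishes outside $B=\prod_{j=1}^d[-T_j,T_j]$ and is positive in the interior of $B$.

We write $\|\cdot\|$ for the maximum norm and $c^{\min}$ for the least coordinate of a vector $c$. Arithmetic with vectors is coordinatewise, a scalar being identified with a constant vector.

Fix $x\in\mathbb R^d$ and $n\in\mathbb N$ with

$$n\ge\max_{1\le j\le d}\left\{T_j+|x_j|,\ T_j^{-1/\alpha}\right\}. \tag{1}$$

For $k\in\{-n^2,\dots,n^2\}^d$ put

$$p_k=\frac1V\,b\!\left(n^{1-\alpha}\Big(x-\frac kn\Big)\right),\qquad V=\sum_k b\!\left(n^{1-\alpha}\Big(x-\frac kn\Big)\right).$$

**Remark 1** We have $V>0$. Indeed, by (1) the integers $k_j=\lfloor nx_j\rfloor$ satisfy $|k_j|\le n^2$ and $|k_j-nx_j|<1\le T_jn^\alpha$, so this $k$ contributes a positive term. Since $b$ vanishes outside $B$,

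$$p_k\ge0,\qquad \sum_kp_k=1,\qquad p_k>0\ \Longrightarrow\ \|k-nx\|\le T^*n^\alpha. \tag{2}$$

Let $r\in\mathbb N^d$, and let $i$ run over $\prod_j\{1,\dots,r_j\}$. Take weights $w_i\ge0$ with $\sum_iw_i=1$, vectors $\mu_i,\nu_i\in[0,\infty)^d$, and numbers $\lambda_i,\rho_i\ge0$. For continuous $f:\mathbb R^d\to\mathbb R$, each operator of [5] has the form

$$(L_nf)(x)=\sum_i\sum_k w_i\,p_k\,S_{i,k}(f). \tag{3}$$

The sample functionals are as follows.

(i) For the Stancu type operator $H_n^*$ (cf. [15]),

$$S_{i,k}(f)=f\left(\frac{k+\mu_i}{n+\nu_i}\right).$$

(ii) For the Kantorovich type operator $K_n^*$,

$$S_{i,k}(f)=(n+\rho_i)^d\int_{[0,\frac1{n+\rho_i}]^d}f\left(t+\frac{k+\lambda_i}{n+\rho_i}\right)dt=\int_{[0,1]^d}f\left(\frac{k+\lambda_i+\tau}{n+\rho_i}\right)d\tau .$$

(iii) For the quadrature type operator $M_n^*$,

$$S_{i,k}(f)=f\left(\frac{k+i/r}{n}\right).$$

The modulus of continuity is $\omega_1(g,\delta)=\sup_{\|y-z\|\le\delta}|g(y)-g(z)|$. For $f\in C^N(\mathbb R^d)$ and $0\le l\le N$ define

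$$D_lf(y)=\sum_{j_1,\dots,j_l=1}^d\left|\partial_{j_1}\cdots\partial_{j_l}f(y)\right|,\qquad \Omega_N(\delta)=\max_{j_1,\dots,j_N}\omega_1\left(\partial_{j_1}\cdots\partial_{j_N}f,\delta\right). \tag{4}$$

In particular $D_0f=|f|$ and $\Omega_0(\delta)=\omega_1(f,\delta)$. The quantity $D_lf$ is written $\big(\sum_j|\partial/\partial x_j|\big)^lf$ in [5]. The error bounds are expressed through the nondecreasing function

$$\Phi_N(\delta)=\sum_{l=1}^N\frac{\delta^l}{l!}\,D_lf(x)+\frac{d^N\delta^N}{N!}\,\Omega_N(\delta),\qquad \delta>0. \tag{5}$$

**Remark 2** In all three cases $S_{i,k}(f)$ is a value, or a mean of values, of $f$ at points $y=\dfrac{k+a}{n+c_i}$ with $\|a\|\le m_i$, where

| $L_n$ | $a$ | $m_i$ | $c_i$ |
|---|---|---|---|
| $H_n^*$ | $\mu_i$ | $\Vert\mu_i\Vert$ | $\nu_i$ |
| $K_n^*$ | $\lambda_i+\tau$ | $\lambda_i+1$ | $\rho_i$ |
| $M_n^*$ | $i/r$ | $1$ | $0$ |

These points satisfy

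$$y-x=\frac{(k-nx)+a-c_ix}{n+c_i}. \tag{6}$$

Hence, by (2), whenever $p_k>0$,

$$\|y-x\|\le\delta_i:=\frac{T^*n^\alpha+m_i+\|c_i\|\,\|x\|}{n+c_i^{\min}}. \tag{7}$$

The radii used in [5] are, in this notation,

$$\Delta_i:=\frac{\|c_i\|\,\|x\|+m_i}{n+c_i^{\min}}+\left(1+\frac{\|c_i\|}{n+c_i^{\min}}\right)\frac{T^*}{n^{1-\alpha}}. \tag{8}$$

Since $n^\alpha/(n+c_i^{\min})\le n^{\alpha-1}$, we have $\delta_i\le\Delta_i$, with strict inequality when $c_i\neq0$.

## 3 Main Results

One statement covers the three operators and all orders of smoothness.

**Theorem 3** *Let $L_n$ be $H_n^*$, $K_n^*$ or $M_n^*$, and let $x$ and $n$ satisfy (1). Let $N\ge0$ and $f\in C^N(\mathbb R^d)$, and suppose that each partial derivative of order $N$ (the function itself if $N=0$) is uniformly continuous or bounded. Then*

$$|(L_nf)(x)-f(x)|\le\sum_iw_i\,\Phi_N(\delta_i)\le\sum_iw_i\,\Phi_N(\Delta_i). \tag{9}$$

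With the values in the table, the outer inequality is exactly Theorems 3, 5, 7 of [5] when $N=0$, and Theorems 10, 14, 18 of [5] when $N\geq1$. The assumption of uniform continuity or boundedness serves only to make $\Omega_N$ finite.

**Proof.** Adding a constant to $f$ changes no member of (9), so assume $f(x)=0$. It suffices to show, for $\delta>0$, that

$$|f(y)|\le\Phi_N(\delta)\qquad\text{whenever }\|y-x\|\le\delta. \tag{10}$$

Indeed, (7) then gives $|S_{i,k}(f)|\le\Phi_N(\delta_i)\le\Phi_N(\Delta_i)$ whenever $p_k>0$, and summing with the weights $w_ip_k$ gives (9).

To prove (10), write $y=x+\delta u$ with $\|u\|\le1$, and consider the polynomial in $t$

$$P(t)=\sum_{l=0}^N\frac{t^l}{l!}\,D_lf(x)+\frac{t^N}{N!}\,d^N\Omega_N(\delta).$$

We show, for $l=N,N-1,\dots,0$, that

$$D_lf(x+tu)\le P^{(l)}(t),\qquad 0\le t\le\delta. \tag{11}$$

Each of the $d^N$ terms of $D_Nf$ changes by at most $\Omega_N(\delta)$ between $x$ and $x+tu$. Therefore

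$$D_Nf(x+tu)\le D_Nf(x)+d^N\Omega_N(\delta)=P^{(N)}(t),$$

which is (11) for $l=N$. Now let $l<N$ and assume (11) for $l+1$. For any $g\in C^1(\mathbb R^d)$ the fundamental theorem of calculus gives

$$|g(x+tu)|\le|g(x)|+\int_0^t\sum_{j=1}^d|\partial_jg(x+su)|\,ds. \tag{12}$$

Summing over the $d^l$ functions $g=\partial_{j_1}\cdots\partial_{j_l}f$, we obtain

$$D_lf(x+tu)\le D_lf(x)+\int_0^tD_{l+1}f(x+su)\,ds\le P^{(l)}(0)+\int_0^tP^{(l+1)}(s)\,ds=P^{(l)}(t). \tag{13}$$

This proves (11). Since $D_0f(x)=0$, we have $P(\delta)=\Phi_N(\delta)$, so the case $l=0$, $t=\delta$ is (10). ■

The corollaries of [5] follow at once, also with the smaller radii.

**Corollary 4** *(to Theorem 3) If $N=0$, or if all partial derivatives of $f$ of orders $1,\dots,N$ vanish at $x$, then*

$$|(L_nf)(x)-f(x)|\le\frac{d^N}{N!}\sum_iw_i\,\delta_i^N\,\Omega_N(\delta_i). \tag{14}$$

**Proof.** The sum over $l$ in (5) is zero. ■

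**Corollary 5** *(to Theorem 3) Let $G=\prod_j[-\gamma_j,\gamma_j]$ with $\gamma_j>0$, and let $n\ge\max_j\{T_j+\gamma_j,T_j^{-1/\alpha}\}$. Let $\delta_i^*$ be the radius (7) with $\max_j\gamma_j$ in place of $\|x\|$. Then*

$$\|L_nf-f\|_{\infty,G}\le\sum_iw_i\left[\sum_{l=1}^N\frac{(\delta_i^*)^l}{l!}\sum_{j_1,\dots,j_l=1}^d\|\partial_{j_1}\cdots\partial_{j_l}f\|_{\infty,G}+\frac{(d\,\delta_i^*)^N}{N!}\,\Omega_N(\delta_i^*)\right]. \tag{15}$$

**Proof.** Every $x\in G$ satisfies (1) and has $\delta_i\le\delta_i^*$. Apply (9). ■

**Corollary 6** *(to Theorem 3) For $N=1$,*

$$|(L_nf)(x)-f(x)|\le\sum_iw_i\,\delta_i\left[\sum_{j=1}^d|\partial_jf(x)|+d\max_{1\le j\le d}\omega_1(\partial_jf,\delta_i)\right]. \tag{16}$$

**Proof.** The summand is $w_i\Phi_1(\delta_i)$. ■

**Note 7** These bounds depend on $b$ only through $T^*$. Since $\delta_i=O(n^{-(1-\alpha)})$ uniformly on compact sets, the error is $O(n^{-(1-\alpha)})$ there for every $N\ge1$, as stated in Theorems 10, 14, 18 of [5]. Under the hypotheses of Corollary 4 the error is $O(n^{-(1-\alpha)(N+1)})$, provided that the derivatives of order $N$ are Lipschitz.

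The comments on speed in Note 9 and Corollaries 11, 15, 19 of [5] omit this proviso, and uniform continuity alone does not give that order. For example, take $d=1$, $x=0$, $\mu_i=\nu_i=0$, $b$ the characteristic function of $[-1,1]$, and $f(y)=|y|^{N+1/2}$. Corollary 4 applies, but $(H_n^*f)(0)-f(0)$ is the mean of $|k/n|^{N+1/2}$ over $|k|\le n^\alpha$. This mean is asymptotic to $n^{-(1-\alpha)(N+1/2)}/(N+\frac32)$.

**Note 8** For every $d$ and $N$, the two sides of the first inequality in (9) can be arbitrarily close in ratio. Take $H_n^*$ with a single index $i$, constant vectors $\mu_i=\mu$ and $\nu_i=\nu$, all $T_j=T$, and $x=(-\xi,\dots,-\xi)$ with $\xi\ge0$. Choose the data so that (1) holds and $q=Tn^\alpha-n\xi$ is an integer; then $|q|\le n^2$. Write $\delta=\delta_i$.

By (6), the sample point for $k=(q,\dots,q)$ is $x+(\delta,\dots,\delta)$. Let $b(z)=e^{-R(z_1+\dots+z_d)}$ on $B$. This $k$ corresponds to the corner $z=(-T,\dots,-T)$, so $p_k\to1$ as $R\to\infty$. Consequently $(H_n^*f)(x)\to f(x+(\delta,\dots,\delta))$.

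Now let $f(y)=\varphi\big(\sum_j(y_j-x_j)\big)$, where $\varphi(0)=0$, the numbers $\varphi^{(l)}(0)=A_l\ge0$ for $1\le l\le N$ are arbitrary, and

$$\varphi^{(N)}(s)=\varphi^{(N)}(0)+\min\{1,|s|/\varepsilon\},\qquad 0<\varepsilon\le d\delta .$$

Then $f(x)=0$, $D_lf(x)=d^lA_l$ and $\Omega_N(\delta)=1$. As $\varepsilon\to0$,

$$f(x+(\delta,\dots,\delta))=\varphi(d\delta)\ \longrightarrow\ \sum_{l=1}^N\frac{A_l(d\delta)^l}{l!}+\frac{(d\delta)^N}{N!}=\Phi_N(\delta).$$

Thus none of the constants $1/l!$ and $d^N/N!$ in (5) can be lowered if (9) is to hold for all activation functions.
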